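# Low-rank stable set formulations on random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\alpha_r(G)$ be the optimal value of the Lovász semidefinite program when its matrix variable has rank at most $r$. Burer, Monteiro and Zhang proved that $\alpha_1(G)$ and $\alpha_2(G)$ always equal the stability number $\alpha(G)$, and that the pentagon breaks this equality at rank three. We ask how far the rank can be raised on a typical graph. For the random graph $G(n,p)$ with $p\in(0,1)$ fixed, we prove that with high probability $\alpha_r(G)=\Theta(\log n+\sqrt r)$ simultaneously for all $1\le r\le n$. If $r=o(\log^2 n)$, then $\alpha_r(G)=(1+o(1))\alpha(G)$, and every asymptotically optimal feasible point yields an asymptotically maximum stable set by a simple rounding rule. The order $\log^2 n$ is best possible. Exact equality can fail with high probability even at rank three, as we show for $p=1/2$ along an infinite sequence of values of $n$.

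**Key words.** maximum stable set – Lovász theta number – semidefinite program – rank constraint – random graph – zero patterns

## 1. Introduction

Consider a graph $G=(V,E)$ with $V=\{1,\dots,n\}$ and stability number $\alpha(G)$. The Lovász theta number $\vartheta(G)$ [17] is the maximum of the sum of the entries of a positive semidefinite matrix $X$ that has trace one and vanishes on the edges of $G$. If $X$ is required to have rank at most $r$, then it is the Gram matrix of vectors $z^1,\dots,z^n\in\mathbb R^r$, and we obtain the *rank-$r$ problem*

$$
\alpha_r(G)=\max\{f(z):z\in\mathcal F^r\},\qquad f(z)=\Big\|\sum_{i=1}^n z^i\Big\|^2, \tag{1}
$$

where

$$
\mathcal F^r=\Big\{z\in(\mathbb R^r)^n:\ \sum_{i=1}^n\|z^i\|^2=1,\ \ \langle z^i,z^j\rangle=0\ \text{ for all } ij\in E\Big\}.
$$

The values $\alpha_r(G)$ are nondecreasing in $r$, and $\alpha_n(G)=\vartheta(G)$.

Burer, Monteiro and Zhang [7] proved that $\alpha_1(G)=\alpha_2(G)=\alpha(G)$, and that a global maximizer of either problem yields a maximum stable set. Their heuristics found larger stable sets at rank two than at rank one. They stopped at rank two because the pentagon has $\alpha_3>\alpha$. A counterexample on five vertices, however, says little about large graphs. On a typical graph, up to what rank does (1) remain a formulation of the stable set problem, and how does its value then pass from $\alpha(G)$ to $\vartheta(G)$?

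For the random graph $G(n,p)$ with fixed $p$, the two ends of this passage are well understood. The stability number has order $\log n$ [5]. The theta number has order $\sqrt n$ by a theorem of Juhász [13]; see [8, 11, 19] for extensions and sharper estimates. Golovnev, Regev and Weinstein [12] and Alon, Balla, Gishboliner, Mond and Mousset [1] determined the order of the minrank of a random graph. By [1], dimension of order $n/\log n$ is needed to give *every* vertex a nonzero vector, with orthogonality on the edges. A point of $\mathcal F^r$, in contrast, may ignore most vertices and weight the others unequally.

Rank-constrained theta numbers have also been studied as dimension witnesses in quantum theory [20, 24]. Liu, Ma and Zhang [16] bound the gap between $\vartheta(G)$ and second-order stationary points of (1) when $r$ exceeds the dimension spanned by each closed neighborhood. To our knowledge, the order of $\alpha_r(G(n,p))$ at general intermediate ranks has not been determined before.

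We answer the question for every fixed $p\in(0,1)$. Below, "with high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. We prove the following for $G=G(n,p)$.

(i) For each $\varepsilon>0$ there are constants $c,C>0$ such that w.h.p., for all $1\le r\le n$,
$$\max\{\alpha(G),\,c\sqrt r\}\ \le\ \alpha_r(G)\ \le\ (1+\varepsilon)\alpha(G)+C\sqrt r .$$
Hence $\alpha_r(G)/\alpha(G)$ tends to $1$ in probability when $r/\log^2n\to0$, and to infinity when $r/\log^2 n\to\infty$.

(ii) When $r=o(\log^2n)$, w.h.p. every feasible point of value $(1-o(1))\alpha(G)$ yields a stable set of size $(1-o(1))\alpha(G)$. The set consists of the vertices whose vectors make an angle of less than $45^\circ$ with the line through one of the $z^i$.

(iii) For $p=1/2$, there is an infinite sequence of values of $n$ along which $\alpha_3(G)>\alpha(G)$ w.h.p. Thus the asymptotic equality in (i) cannot be made exact.

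Statements (i) and (ii) rest on a structure theorem for all feasible points. Apart from entries of small total absolute value, the Gram matrix is supported on a graph whose subgraphs have average degree at most about $\alpha(G)$. To prove this we count entries in two ways. One count uses positive semidefiniteness and controls the large entries. The other uses the rank and controls the nonzero entries. The second count refines the sparse-basis method of [12, 1], removing a logarithmic factor that would otherwise obscure the threshold.

Section 2 proves the structure theorem. Section 3 derives (i) and (ii) and states (iii), and Section 4 lists some remaining questions. A Gaussian estimate and the example behind (iii) are proved in the appendices.

## 2. The entries of a feasible matrix

From now on $p\in(0,1)$ is fixed, $G=G(n,p)$, and $\ell=\log(1/(1-p))$. Any $\nu$ given pairs are all non-edges with probability $e^{-\ell\nu}$, and by [5], w.h.p.

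$$
\alpha(G)=(2+o(1))\,\ell^{-1}\log n. \tag{2}
$$

A *pair* is an unordered pair of distinct vertices, and we identify a graph with its set of pairs. The Gram matrix of a point $z$ is denoted by $X$. We write $\|X\|_1=\sum_{i,j}|X_{ij}|$, and $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $p$ and on the accuracy parameter of the statement at hand.

In Subsections 2.1 and 2.2 we fix $\delta\in(0,1/2]$ and put

$$
\kappa_0=(1+\delta)\ell^{-1}\log n,\qquad \gamma=\frac{1+\delta/2}{1+\delta}\,\ell .
$$

Then $\gamma<\ell$ and $e^{-\gamma\kappa_0m}=n^{-(1+\delta/2)m}$, which is small enough for a union bound over $m$-tuples of vertices.

### 2.1. Large entries

The first lemma limits the number of large coordinates of a vector that must vanish on a random set. It is a variant of inequalities of Vitale [23] and Augeri [4]. We prove it by the coordinatewise method used for the contraction principle in [15].

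**Lemma 1.** *Let $\mathcal M\subset\mathbb R^N$ be a bounded set containing $0$, and let $t>0$. Let $\mathcal E$ contain each of $1,\dots,N$ independently with probability $p$. Let $Y$ be the largest value of $|\{j:|M_j|>t\}|$ over those $M\in\mathcal M$ that vanish on $\mathcal E$. Then*
$$
\log\mathbb E\,e^{\gamma Y}\le \frac Ct\ \mathbb E\sup_{M\in\mathcal M}\sum_j\sigma_jM_j,
$$
*where the $\sigma_j$ are independent uniform signs.*

*Proof.* By scaling, assume $t=1$. Since $(1-p)e^\gamma<1$, we can choose $D\ge\gamma$ with $pe^{-D}+(1-p)e^\gamma\le1$.

Fix a coordinate $j$ and a function $h:\mathcal M\to[-\infty,\infty)$ that is bounded above and has $h(0)=0$. Let $h_*$, $h_0$ and $h_1$ be the suprema of $h$ over $\mathcal M$, over $\{M_j=0\}$ and over $\{|M_j|>1\}$, respectively. Put
$$
H=\tfrac12\sup_M\big(h(M)+3DM_j\big)+\tfrac12\sup_M\big(h(M)-3DM_j\big).
$$
Then $H\ge h_*$ and $H\ge\frac12(h_0+h_1+3D)$. We claim that
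$$
pe^{h_0}+(1-p)e^{\max\{h_*,\,h_1+\gamma\}}\le e^H. \tag{3}
$$
This is clear if $h_*\ge h_1+\gamma$, so suppose otherwise. If $h_1\ge h_0+D$, the left side is at most $e^{h_1}\le e^H$ by the choice of $D$. If $h_1<h_0+D$, the left side is at most $e^{h_1+\gamma}$, and $h_1+\gamma\le\frac12(h_0+h_1+3D)\le H$. This proves (3).

For $i\notin\mathcal E$, let $\xi_i(M)=\gamma\mathbf 1\{|M_i|>1\}$. For $i\in\mathcal E$, let $\xi_i(M)$ be $0$ if $M_i=0$ and $-\infty$ otherwise. Define
$$
Z_j=\sup_M\Big(\sum_{i\le j}\xi_i(M)+3D\sum_{i>j}\sigma_iM_i\Big),\qquad \Psi_j=\mathbb E_\sigma\log\mathbb E_{\mathcal E}\,e^{Z_j}.
$$
Let $Z_{j-1}^\pm$ be the value of $Z_{j-1}$ when $\sigma_j=\pm1$. By (3), averaging $e^{Z_j}$ over whether $j\in\mathcal E$ gives at most $\exp(\frac12Z_{j-1}^++\frac12Z_{j-1}^-)$. Averaging over the rest of $\mathcal E$ and applying the Cauchy–Schwarz inequality yields $\Psi_j\le\Psi_{j-1}$. The inequality $\Psi_N\le\Psi_0$ is the lemma, with $C=3D$. □

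We will apply Lemma 1 to the rows with the largest diagonal entries. Let $\mathcal X(m,\Lambda)$ be the set of positive semidefinite $m\times m$ matrices $X$ with $\operatorname{trace}X\le1$ and $\|X\|_1\le\Lambda$. The following estimate is proved in Appendix A.

**Lemma 2.** *Let $\sqrt m\le a\le m$, and let $\Gamma$ be an $a\times m$ matrix of independent standard Gaussian variables. Then*
$$
\mathbb E\sup_{X\in\mathcal X(m,\Lambda)}\ \sum_{i\le a}\sum_{j\le m}\Gamma_{ij}X_{ij}\le C\,(a/m)^{1/10}\big(m+\Lambda\sqrt m\big)^{1/2}.
$$

For the other rows we use a compression bound of the type obtained by Alon and Klartag [2]. The version we need has a short proof by random hyperplanes.

**Lemma 3.** *Let $\tau\ge m^{-1/2}$. There is a family $\mathcal H$ of graphs on $\{1,\dots,m\}$ with*
$$\log|\mathcal H|\le Cm\tau^{-2}\log(2m\tau^2)$$
*and the following property. For any vectors $v^1,\dots,v^m$ of norm at most one, some $H\in\mathcal H$ contains every pair with $|\langle v^i,v^j\rangle|>\tau$ and no pair with $\langle v^i,v^j\rangle=0$.*

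*Proof.* If $\tau\ge1$, the empty graph suffices, so let $\tau<1$. By adding mutually orthogonal components, we may assume that the $v^i$ are unit vectors. Put $d=\lceil2\pi^2\tau^{-2}\log(2m\tau^2)\rceil$. Let $s^i\in\{\pm1\}^d$ record the signs of the inner products of $v^i$ with $d$ independent Gaussian vectors. The mean of $\langle s^i,s^j\rangle/d$ is $(2/\pi)\arcsin\langle v^i,v^j\rangle$.

Join $i$ and $j$ when $|\langle s^i,s^j\rangle|/d>\tau/\pi$. By Hoeffding's inequality, a given pair violates the requirement of the lemma with probability at most $1/(m\tau^2)$. Some outcome therefore has at most $m/\tau^2$ violations. A suitable $H$ is determined by the $md$ signs and the list of violations, and there are at most $2^{md}(em\tau^2)^{m/\tau^2}$ possibilities for these. □

For $T\subseteq V$, let $N_t(T)$ be the number of pairs in $T$ with $|X_{ij}|>t$.

**Proposition 1.** *W.h.p. the following holds for every $r$, every $z\in\mathcal F^r$, every nonempty $T\subseteq V$ and every $t>0$. With $m=|T|$ and $\Lambda=\|X\|_1$,*
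$$
N_t(T)\le\kappa_0m+Cm^2\,(tm^{3/2})^{-31/30}\big(1+\Lambda/\sqrt m\big)^{1/2}.
$$

*Proof.* Write $t=Km^{-3/2}$. The claim is trivial unless $1\le K\le m^{3/2}$. The submatrix of $X$ indexed by $T$ lies in $\mathcal X(m,\min\{\Lambda,m\})$. At the cost of a constant factor, it therefore suffices to treat submatrices in $\mathcal X(m,\Lambda)$ where $K\in[1,m^{3/2}]$ and $\Lambda\in[1,2m]$ are powers of two.

Fix such $K$ and $\Lambda$, and fix an ordered $m$-tuple of vertices, labeled $1,\dots,m$. Consider the matrices in $\mathcal X(m,\Lambda)$ whose diagonal is nonincreasing. Put $a=\lceil mK^{-1/3}\rceil$, so that $\sqrt m\le a\le m$. Let $P_1$ consist of the pairs meeting $\{1,\dots,a\}$, and $P_2$ of the other pairs. For $b=1,2$, let $Y_b$ be the largest number of pairs in $P_b$ with $|X_{ij}|>t$, over those of our matrices that vanish on $E\cap P_b$. The variables $Y_1$ and $Y_2$ are independent.

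By Jensen's inequality, the expected supremum in Lemma 1 increases if the signs are replaced by $\sqrt{\pi/2}$ times standard Gaussian variables. It also increases if further independent centered terms are added. Lemmas 1 and 2 thus give
$$
\log\mathbb E\,e^{\gamma Y_1}\le Cm^2K^{-31/30}\big(1+\Lambda/\sqrt m\big)^{1/2}.
$$

For $i>a$ we have $X_{ii}\le1/a\le K^{1/3}/m$. Replace the first $a$ vectors by zero, multiply the others by $m^{1/2}K^{-1/6}$, and apply Lemma 3 with $\tau=K^{2/3}m^{-1/2}$. Some $H\in\mathcal H$ is disjoint from $E$ and has at least $Y_2$ pairs. Hence
$$
\log\mathbb E\,e^{\gamma Y_2}\le\log\sum_{H\in\mathcal H}e^{(\gamma-\ell)|H|}\le Cm^2K^{-4/3}\log(2K)\le Cm^2K^{-31/30}.
$$

By Markov's inequality, $Y_1+Y_2$ exceeds the asserted bound with probability at most $e^{-\gamma\kappa_0m}$. Summing over tuples, $K$, $\Lambda$ and $m$ gives a failure probability of at most $C\sum_{m\ge1}n^{-\delta m/2}\log^2(2m)=o(1)$. □

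### 2.2. Nonzero entries

We now bring in the rank. Say that a matrix is *$N$-based* if it has a row basis and a column basis that together contain at most $N$ nonzero entries. The argument of [1, Lemma 2.4], which builds on [12, 21], bounds the number of supports of $N$-based $m\times m$ matrices by $m^{O(N)}$. We need a smaller base when $N$ is close to $m^2$.

**Lemma 4.** *For integers $1\le N\le m^2$, the $N$-based real $m\times m$ matrices have at most $(2m^2/N)^{CN}$ distinct supports.*

*Proof.* Let $I$ and $J$ index the row and column bases of such a matrix $M$. Then $M_{IJ}$ is nonsingular and $M=M_{\cdot J}M_{IJ}^{-1}M_{I\cdot}$. Let $Q$ be the set of positions of the nonzero entries in these rows and columns. There are at most $(em^2/N)^N$ choices for $Q$. The sets $I,J$ are determined by a transversal of nonzero entries of $M_{IJ}$, which is one of at most $2^N$ subsets of $Q$. So we may fix $Q,I,J$.

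Let $\mathcal Y$ be the set of matrices with these data. Let $\mathcal P$ be the space of functions on $\mathcal Y$ given by polynomials of degree at most $m^2$ in the entries. As in [21], associate with each support $A$ occurring in $\mathcal Y$ the function $\prod_{(i,j)\in A}M_{ij}$. It is nonzero exactly when the support of $M$ contains $A$. Ordering the supports by size shows that these functions are linearly independent. It therefore suffices to bound $\dim\mathcal P$.

Put $s=\lfloor N/m\rfloor$. We use the classical fact that the minors of order $s+1$ generate the ideal of polynomials vanishing on all matrices of rank at most $s$; see [6]. Let $\mathcal B$ be a graded complement of this ideal among the polynomials of degree at most $m^2$. Substituting a product of an $m\times s$ and an $s\times m$ matrix of variables is injective on $\mathcal B$. Since $2ms\le2N$, it follows that
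$$
\dim\mathcal B\le\binom{2N+2m^2}{2N}\le(2em^2/N)^{2N}.
$$
By induction on the degree, every polynomial of degree at most $m^2$ is a linear combination of products $b\,\mu_1\cdots\mu_h$. Here $b\in\mathcal B$, the $\mu_i$ are minors of order $s+1$, and $h\le h_0:=\lfloor m^2/(s+1)\rfloor\le m^3/N$.

On $\mathcal Y$, the function $\Delta=\det M_{IJ}$ never vanishes, and the Schur complement formula gives, for every minor,
$$
\Delta\cdot\det M_{I'J'}=\pm\det\begin{pmatrix}M_{IJ}&M_{IJ'}\\ M_{I'J}&0\end{pmatrix}.
$$
The right side is a polynomial of degree at most $2m$ in the entries indexed by $Q$. Hence $\Delta^{h_0}\mu_1\cdots\mu_h$ is a polynomial of degree at most $2m^4/N$ in at most $N$ variables. Such polynomials form a space of dimension at most $(3em^4/N^2)^N$. Therefore $\dim\mathcal P\le(3em^4/N^2)^N\dim\mathcal B$, and the lemma follows. □

To find sparse bases we use the base packing theorem of Edmonds [10]. It states that a matroid on a set $T_1$ has $L$ disjoint bases if and only if $|T_1\setminus A|\ge L(\operatorname{rk}T_1-\operatorname{rk}A)$ for all $A\subseteq T_1$.

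**Proposition 2.** *W.h.p. the following holds for every $r$, every $z\in\mathcal F^r$ and every nonempty $T\subseteq V$. With $m=|T|$, there is a set $T_0\subseteq T$ with $|T_0|\le\delta m$ such that at most*
$$
\kappa_0m+Cm^2e^{-cm/r}
$$
*pairs in $T$ have $X_{ij}\ne0$ and are not contained in $T_0$.*

*Proof.* Put $L=\lfloor\delta m/r\rfloor$, and let $L_0\ge 3$ be a constant chosen below. If $L\le L_0$, then $m/r$ is bounded, and $T_0=\emptyset$ works for large $C$. Assume $L>L_0$.

For $A\subseteq T$, let $\operatorname{rk}A$ be the dimension of the span of $\{z^i:i\in A\}$. Choose $T_1\subseteq T$ to maximize $|T_1|-L\operatorname{rk}T_1$, and put $T_0=T\setminus T_1$. Comparison with $T$ gives $|T_0|\le Lr\le\delta m$. Comparison with the subsets of $T_1$ gives Edmonds' condition, so $T_1$ contains $L$ disjoint bases.

Let $\nu$ be the number of pairs to be counted, and suppose that
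$$
\nu>\kappa_0m\quad\text{and}\quad\nu>m^2e^{-c_0L}, \tag{4}
$$
where $c_0>0$ is also chosen below. Let $M$ be the submatrix of $X$ indexed by $T$, with the rows in $T_0$ replaced by zero. It has at most $2\nu+m\le3\nu$ nonzero entries. So for one of the $L$ bases, say $I$, the rows in $I$ contain at most $3\nu/L$ nonzero entries. These rows span the row space of $M$. Since $M_{II}$ is nonsingular, $I$ indexes both a row basis and a column basis. By symmetry of $X$, the columns in $I$ contain no more nonzero entries than the rows in $I$. Thus $M$ is $\lfloor6\nu/L\rfloor$-based.

Now fix $T$, $\nu$ and $L>L_0$ satisfying (4). By Lemma 4, the logarithm of the number of possible supports of $M$ is at most
$$
\frac{C\nu}{L}\log\frac{m^2L}{\nu}\le C\nu\Big(c_0+\frac{\log L}{L}\Big)\le(\ell-\gamma)\nu,
$$
provided $c_0$ is small and $L_0$ is large. Each support specifies $\nu$ pairs that must be non-edges. The probability that any of these supports occurs is therefore at most $e^{-\gamma\nu}\le n^{-(1+\delta/2)m}$. Summing over $T$, $\nu\le m^2$ and $L\le m$ gives $\sum_{m\ge1}m^3n^{-\delta m/2}=o(1)$. So w.h.p. (4) never holds, and the claim follows because $L\ge\delta m/(2r)$. □

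### 2.3. A sparse graph that carries the matrix

Call a graph *$d$-orientable* if it has an orientation with all out-degrees at most $d$. For $z\in\mathcal F^r$, let $u^i=z^i/\|z^i\|$, with $u^i=0$ when $z^i=0$. Let $B$ be the Gram matrix of the $u^i$, and let $\lambda$ be its largest eigenvalue. Then $\lambda$ is also the largest eigenvalue of $\sum_iu^i(u^i)^T$.

**Observation 1.** *The following statements hold:*

*a) $f(z)\le\lambda\le\alpha_r(G)$;*

*b) if $F$ is $d$-orientable and $\|x\|\le1$, then $\sum_{\{i,j\}\in F}|x_ix_jB_{ij}|\le\sqrt{d\lambda}$.*

*Proof.* (a): We have $f(z)=x^TBx$ for $x_i=\|z^i\|$. If instead $x$ is a unit eigenvector for $\lambda$, then $(x_iu^i)_{i\in V}$ is feasible and has value $\lambda$.

(b): Since $B^2\preceq\lambda B$, we have $\sum_iB_{ij}^2\le\lambda$ for each $j$. By the Cauchy–Schwarz inequality, the square of the sum in (b) is at most $\big(\sum_{i\to j}x_i^2\big)\big(\sum_{i\to j}B_{ij}^2x_j^2\big)\le d\lambda$. □

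For a graph $F$ on $V$, define the *remainder*
$$
R(z,F)=\sum_{i\ne j,\ \{i,j\}\notin F}|X_{ij}|,
$$
where the sum is over ordered pairs. The two propositions combine into the following structure theorem.

**Theorem 1.** *Fix $p\in(0,1)$ and $\eta\in(0,1)$, and let $\kappa=\lceil(1+\eta)\ell^{-1}\log n\rceil$. W.h.p., for every $r$ and every $z\in\mathcal F^r$, there is a $\kappa$-orientable graph $F$ on $V$ with*
$$
R(z,F)\le C\big(r^{1/2}+\kappa^{1/2}r^{1/4}\big).
$$

*Proof.* Apply Propositions 1 and 2 with $\delta=\eta/4$, so that $\kappa_0\le(1-\delta)\kappa$. Fix $z\in\mathcal F^r$, and put $\Lambda=\|X\|_1$, $D_t(T)=N_t(T)-\kappa|T|$ and
$$
\phi_m(t)=m^2\big(1+\Lambda/\sqrt m\big)^{1/2}\min\big\{e^{-cm/r},\ (tm^{3/2})^{-31/30}\big\}.
$$
Let $|T|=m\ge1$, and take $T_0$ from Proposition 2. Each proposition bounds $N_t(T)-N_t(T_0)$ from above, so this difference is at most $\kappa_0m+C\phi_m(t)$. As $\kappa(|T|-|T_0|)\ge\kappa_0m$, we obtain
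$$
D_t(T)\le D_t(T_0)+C\phi_m(t).
$$
Iterate until the set is empty. The size at least halves at each step, and $\phi_m\le4\phi_{m'}$ whenever $m'\le m<2m'$. Hence
$$
\max_{T\subseteq V}D_t(T)\le C\sum_{m=1,2,4,\dots}\phi_m(t).
$$
Since $\int_0^\infty\min\{\rho,K^{-31/30}\}\,dK=31\rho^{1/31}$, integration gives
$$
\int_0^\infty\max_TD_t(T)\,dt\le C\sum_{m=1,2,4,\dots}\big(m^{1/2}+\Lambda^{1/2}m^{1/4}\big)e^{-cm/r}\le C\big(r^{1/2}+\Lambda^{1/2}r^{1/4}\big). \tag{5}
$$

A graph is $\kappa$-orientable exactly when its pairs can be matched to their endpoints, with each vertex used at most $\kappa$ times. These graphs are thus the independent sets of a transversal matroid. By the deficiency form of Hall's theorem, a basis of $\{\{i,j\}:|X_{ij}|>t\}$ omits exactly $\max_TD_t(T)$ of its pairs. Construct $F$ by the greedy algorithm, scanning the pairs in decreasing order of $|X_{ij}|$. Then $F$ contains such a basis for every $t>0$. So $R(z,F)$ is twice the left side of (5).

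It remains to bound $\Lambda$. Let $\Lambda_r$ be the maximum of $\|X\|_1$ over $\mathcal F^r$, and note that $\alpha_r(G)\le\Lambda_r$. Split a maximizing matrix into its diagonal, its entries on $F$ and its remainder. Observation 1 and (5) give
$$
\Lambda_r\le1+2\sqrt{\kappa\Lambda_r}+C\big(r^{1/2}+\Lambda_r^{1/2}r^{1/4}\big).
$$
Hence $\Lambda\le\Lambda_r\le C(\kappa+\sqrt r)$. Substituting this in (5) completes the proof. □

## 3. The rank-$r$ problem

### 3.1. The optimal value

The next lemma is a perturbed form of Lovász's bound of $\vartheta$ by the fractional clique cover number [17]. It uses a random greedy selection in which no two vertices are likely to be chosen together. This property keeps the effect of the remainder small.

**Lemma 5.** *Let $z\in\mathcal F^r$, let $F$ be a graph on $V$, and let $w\in[0,1]^V$, $\beta\in(0,1)$ and $q\ge1/\beta$. Suppose that $V$ can be ordered so that the earlier $F$-neighbors of each vertex have total weight at most $(1-\beta)q$. Then*
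$$
\Big\|\sum_iw_iz^i\Big\|^2\le q\sum_iw_i\|z^i\|^2+\frac{R(z,F)}\beta .
$$

*Proof.* We build a random set $I$ with $\mathbb P(i\in I)=w_i/q$, treating the vertices in order. Let $b_i$ be the probability that no earlier $F$-neighbor of $i$ is in $I$. By induction and the union bound, $b_i\ge\beta$. On this event, include $i$ with probability $w_i/(qb_i)\le1/(\beta q)$, using a fresh coin. Otherwise leave $i$ out.

For $i\ne j$, the probability that both lie in $I$ is at most $1/(\beta q^2)$, and it is zero if $\{i,j\}\in F$. By Jensen's inequality,
$$
\Big\|\sum_iw_iz^i\Big\|^2\le q^2\,\mathbb E\Big\|\sum_{i\in I}z^i\Big\|^2\le q\sum_iw_i\|z^i\|^2+\frac{R(z,F)}\beta .\qquad\square
$$

**Theorem 2.** *Fix $p\in(0,1)$ and $\varepsilon>0$. There are $c=c(p)>0$ and $C=C(p,\varepsilon)$ such that w.h.p. $G=G(n,p)$ satisfies, for all $1\le r\le n$,*
$$
\max\{\alpha(G),\,c\sqrt r\}\le\alpha_r(G)\le(1+\varepsilon)\alpha(G)+C\sqrt r .
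$$

*Proof.* Apply Theorem 1 to a maximizer $z$ of (1). Every subgraph of $F$ has average degree at most $2\kappa$. So $V$ has an order in which each vertex has at most $2\kappa$ earlier $F$-neighbors. Lemma 5, with all weights equal to one, $\beta=\eta$ and $q=2\kappa/(1-\eta)$, gives
$$
\alpha_r(G)\le\frac{2\kappa}{1-\eta}+C\big(r^{1/2}+\kappa^{1/2}r^{1/4}\big)\le\Big(\frac2{1-\eta}+\eta\Big)\kappa+C\sqrt r .
$$
For small $\eta$, the upper bound follows from (2).

The inequality $\alpha_r(G)\ge\alpha_1(G)=\alpha(G)$ is from [7], and it implies the whole lower bound when $r<\log n$. For $r\ge\log n$ we use the spectral argument of [13] on the first $r$ vertices. Let $A$ be the adjacency matrix of the complement of $G$ on these vertices, and let $J$ be the all-ones matrix. With probability at least $1-e^{-r}$,
$$\|A-(1-p)(J-I)\|\le C_1\sqrt r,$$
where $C_1$ is an absolute constant [22]. So w.h.p. this holds for all $r\ge\log n$. With $C_2=C_1+1$, the matrix $(A+C_2\sqrt r\,I)/(C_2r^{3/2})$ is then positive semidefinite, has trace one and vanishes on the edges. Padded with zeros, it has rank at most $r$ and objective value at least
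$$
\frac{(1-p)r(r-1)-C_1r^{3/2}}{C_2r^{3/2}}\ge c\sqrt r .\qquad\square
$$

### 3.2. Nearly global maximizers

For $z\in\mathcal F^r$ and $i\in V$, define
$$
S_i(z)=\big\{j\in V:\ \langle z^i,z^j\rangle^2>\tfrac12\|z^i\|^2\|z^j\|^2\big\}=\big\{j\in V:\ |B_{ij}|>1/\sqrt2\big\}.
$$
By Bessel's inequality, no two members of $S_i(z)$ have orthogonal vectors. Each $S_i(z)$ is therefore a stable set. We show that at low rank one of these sets is nearly maximum whenever $z$ is nearly optimal.

The following lemma separates a graph into a part of controlled maximum degree and a part on which Lemma 5 has room to spare.

**Lemma 6.** *Let $F$ be a graph on $V$ whose subgraphs all have average degree at most $k$. Let $0<\tau<1/10$ and $\theta=\tau^3$. There are a set $U\subseteq V$ and an order on $V$ such that:*

*a) for the weights $w=1-\theta\mathbf 1_U$, the earlier neighbors of each vertex have total weight at most $(1-\theta+3\theta\tau)k$;*

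*b) the subgraph induced by $U$ is the union of a graph $F_1$ of maximum degree at most $(1+\tau)k$ and a $\tau k$-orientable graph.*

*Proof.* Let $W\subseteq V$ be nonempty, and let $d_j$ denote degrees in the subgraph induced by $W$. Call $j\in W$ *high* in $W$ if $d_j>(1+\tau)k$. Call $j$ *good* in $W$ if at most $\tau k$ of its neighbors are high in $W$. When $W$ shrinks, a good vertex stays good and a vertex that is not high stays so.

Give weight $1-\theta$ to the good vertices and weight $1$ to the others. We claim that the neighbors in $W$ of some vertex of $W$ have total weight at most $(1-\theta+3\theta\tau)k$.

This is clear if some $d_j\le(1-\theta)k$. Otherwise the numbers $x_j=d_j-(1-\theta)k$ are positive and sum to at most $\theta k|W|$. A high vertex has $x_j\ge\tau k$, and hence $d_j\le k+x_j\le2x_j/\tau$. So the high vertices have total degree at most $2\tau^2k|W|$. It follows that at most $2\tau|W|$ vertices are not good, and their total degree is at most $(2\tau+\theta)k|W|\le3\tau k|W|$. The neighborhood weights therefore sum to at most $(1-\theta)k|W|+3\theta\tau k|W|$, which proves the claim.

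Starting from $W=V$, repeatedly remove a vertex provided by the claim. Order $V$ by reversing the order of removal, and let $U$ consist of the vertices that are good when removed. Since good vertices stay good, (a) holds. Also, no vertex is high when removed, because $(1-\theta+3\theta\tau)/(1-\theta)\le1+\tau$.

Consider an edge $\{i,j\}$ within $U$, with $i$ removed first. If $j$ is high at that moment, orient the edge from $i$ to $j$. This gives out-degrees at most $\tau k$, since $i$ is good. Put the remaining edges within $U$ into $F_1$. All $F_1$-neighbors of a vertex are still present at the first moment when that vertex is not high. This proves (b). □

**Theorem 3.** *Fix $p\in(0,1)$ and $\varepsilon>0$. There is $\delta>0$ such that w.h.p. $G=G(n,p)$ has the following property. For every $r\le\delta\log^2n$ and every $z\in\mathcal F^r$ with $f(z)\ge(1-\delta)\alpha(G)$, one of the stable sets $S_i(z)$ has at least $(1-\varepsilon)\alpha(G)$ elements.*

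*Proof.* Let $\tau>0$ be small in terms of $\varepsilon$, and put $\theta=\tau^3$ and $\beta=\tau^4$. Apply Theorem 1 with $\eta=\beta/4$, and let $k=2\kappa$. By (2), w.h.p. $(1-\beta/2)k\le\alpha(G)\le k$. Choose $\delta\le\beta/2$ so small that the remainder bound in Theorem 1 is at most $\beta^2k$ for all $r\le\delta\log^2n$.

Given $z$, define $u^i$, $B$ and $\lambda$ as in Subsection 2.3. Then $\lambda\ge f(z)\ge(1-\beta)k$. Let $\psi$ be a unit eigenvector of $\sum_iu^i(u^i)^T$ for $\lambda$, and put
$$
y^i=\lambda^{-1/2}\langle\psi,u^i\rangle u^i,\qquad\pi_i=\|y^i\|^2 .
$$
Then $y\in\mathcal F^r$ and $\langle\psi,y^i\rangle=\sqrt\lambda\,\pi_i$. Consequently, for any weights $w$,
$$
\Big\|\sum_iw_iy^i\Big\|^2\ge\lambda\Big(\sum_iw_i\pi_i\Big)^2. \tag{6}
$$

Let $F$ be the graph that Theorem 1 provides for $y$. Take $U$, $w$ and $F_1$ from Lemma 6. Write $\pi(U)=\sum_{i\in U}\pi_i$ and $\mu=\sum_iw_i\pi_i=1-\theta\pi(U)\ge1/2$. Since $\theta\tau=\beta$, Lemma 5 applies with $q=(1-\theta+4\beta)k$. Together with (6), it gives $\lambda\mu^2\le q\mu+\beta k$, and so
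$$
\lambda\mu\le(1-\theta+6\beta)k .
$$
This implies $\lambda\le2k$. Using $\lambda\ge(1-\beta)k$, it also implies $\mu\le1-\theta+7\beta$, that is, $\pi(U)\ge1-7\tau$.

Next apply (6) with $w=\mathbf 1_U$. Split the Gram matrix of $(y^i)_{i\in U}$ into its diagonal, the entries outside $F$, and the two graphs in Lemma 6(b). We bound the orientable part by Observation 1(b), and on $F_1$ we use $|\langle y^i,y^j\rangle|\le\frac12(\pi_i+\pi_j)|B_{ij}|$. The result is
$$
(1-\beta)(1-7\tau)^2k\le1+\beta^2k+2\sqrt{\tau k\lambda}+\sum_{i\in U}\pi_i\sum_{j:\{i,j\}\in F_1}|B_{ij}| .
$$
For large $n$, some inner sum is therefore at least $(1-O(\sqrt\tau))k$, with an absolute implied constant. This sum has at most $(1+\tau)k$ terms, each at most one. So at least $(1-O(\sqrt\tau))k$ of its terms exceed $1/\sqrt2$. The corresponding vertices lie in $S_i(z)$, and $k\ge\alpha(G)$. Taking $\tau$ small enough finishes the proof. □

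The restriction on the rank cannot be relaxed by more than a constant factor. If $r=\lceil C\log^2n\rceil$ with $C$ large, the explicit matrix in the proof of Theorem 2 has value greater than $\alpha(G)$. Yet it is supported on the first $r$ vertices, among which every stable set has size $O(\log\log n)$ w.h.p.

### 3.3. Exact equality?

In view of Theorems 2 and 3, one might expect that w.h.p. $\alpha_r(G)=\alpha(G)$ at least for each fixed $r$. This is false. For suitable $n$, the graph contains an enlarged pentagon built from two stable sets of nearly maximum size. The construction is given in Appendix B.

**Proposition 3.** *There is an infinite sequence of values of $n$ along which w.h.p. $G=G(n,1/2)$ satisfies $\alpha_3(G)>\alpha(G)$.*

## 4. Final remarks

On dense random graphs, the conclusions of [7] for ranks one and two persist asymptotically through all ranks $o(\log^2n)$. A polynomial-time algorithm that found nearly optimal feasible points in this range would, by Theorem 3, find nearly maximum stable sets. It would thus solve the search problem posed by Karp [14]. At a large constant multiple of $\log^2n$, feasible points of value above $\alpha(G)$ can be written down directly.

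Theorem 2 also controls all induced subgraphs at once, since the theta number of an induced subgraph on $m$ vertices is at most $\alpha_m(G)$. W.h.p., for every $\log n\le m\le n$, the largest such theta number is $\Theta(\log n+\sqrt m)$.

Several questions remain. We have not determined the limit of $\alpha_r(G)/\alpha(G)$ when $r/\log^2n$ tends to a positive constant. The values of $n$ in Proposition 3 are special, and exact equality may well hold for most $n$ at low rank. Our constants depend on $p$, so sparse random graphs are not covered. Finally, we have not studied whether local methods for (1) benefit from the ranks between three and $\log^2n$.

## A. Proof of Lemma 2

The proof uses covariance thresholding, as analyzed by Deshpande and Montanari [9], and two standard facts.

The first is that a $u\times v$ standard Gaussian matrix has norm at most $C(\sqrt u+\sqrt v+x)$ with probability at least $1-2e^{-x^2}$ [22]. The second is the Maurey–Pisier inequality [18]. If $\Phi$ is a locally Lipschitz map of polynomial growth into a finite-dimensional normed space, and $\Gamma,\Gamma'$ are independent standard Gaussian vectors, then
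$$
\mathbb E\|\Phi(\Gamma)-\mathbb E\Phi(\Gamma)\|\le\frac\pi2\,\mathbb E\|D\Phi(\Gamma)\Gamma'\| .
$$

Let $g_1,\dots,g_m$ be the columns of $\Gamma$, and put $W=\Gamma^T\Gamma$. If $X\in\mathcal X(m,\Lambda)$ is the Gram matrix of $z^1,\dots,z^m$, the Cauchy–Schwarz inequality gives
$$
\sum_{i\le a}\sum_j\Gamma_{ij}X_{ij}=\sum_{i\le a}\Big\langle z^i,\sum_j\Gamma_{ij}z^j\Big\rangle\le\langle W,X\rangle^{1/2}.
$$
With $\rho=a/m$, it therefore suffices to prove that
$$
\mathbb E\sup_X\langle W,X\rangle\le C\rho^{1/5}\big(m+\Lambda\sqrt m\big). \tag{7}
$$

Put $s=\rho^{1/4}\sqrt m$. Let $\widetilde W$ have zero diagonal and off-diagonal entries $\operatorname{sign}(W_{ij})\max\{|W_{ij}|-s,0\}$. Then
$$
\langle W,X\rangle\le\max_j\|g_j\|^2+s\Lambda+\|\widetilde W\| .
$$
The first term has expectation at most $C(a+\log m)\le C\rho m$, and the second equals $\rho^{1/4}\Lambda\sqrt m$. It remains to show that $\mathbb E\|\widetilde W\|\le C\rho^{1/5}m$.

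By symmetry, $\mathbb E\widetilde W=0$. Let $\Omega$ be the symmetric $0$–$1$ matrix marking the off-diagonal positions where $|W_{ij}|>s$, and let $\circ$ denote the entrywise product. The Maurey–Pisier inequality gives
$$
\mathbb E\|\widetilde W\|\le\frac\pi2\,\mathbb E\big\|\Omega\circ(\Gamma^T\Gamma'+\Gamma'^T\Gamma)\big\|\le\pi\,\mathbb E\big\|\Omega\circ(\Gamma^T\Gamma')\big\| .
$$
Let $J_j=\{i:\Omega_{ij}=1\}$ and $\omega=\max_j\|\Gamma_{J_j}\|$, where $\Gamma_J$ consists of the columns indexed by $J$. Conditionally on $\Gamma$, the columns of $\Omega\circ(\Gamma^T\Gamma')$ are independent centered Gaussian vectors with covariance at most $\omega^2I$. Add independent Gaussian vectors to make every covariance equal to $\omega^2I$. By Jensen's inequality this can only increase the expected norm. Hence
$$
\mathbb E\|\widetilde W\|\le C\sqrt m\ \mathbb E\,\omega .
$$

Since $a\ge\sqrt m$, there is an event of probability at least $1-1/m$ on which $\|\Gamma\|\le C\sqrt m$ and $\max_j\|g_j\|\le C\sqrt a$. Its complement contributes at most $(\mathbb E\|\Gamma\|^2/m)^{1/2}\le C$ to $\mathbb E\,\omega$. On the event itself,
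$$
s^2|J_j|\le\|\Gamma^Tg_j\|^2\le Cma,
$$
so every $J_j$ has at most $u=\min\{m,\lceil C\sqrt\rho\,m\rceil\}$ elements. A union bound over the sets of $u$ columns now gives
$$
\mathbb E\,\omega\le C+\mathbb E\max_{|J|=u}\|\Gamma_J\|\le C\Big(\sqrt a+\sqrt{u\log(em/u)}\Big)\le C\rho^{1/5}\sqrt m .
$$
This proves (7). □

## B. An example

Here we prove Proposition 3, using the standard overlap calculation for stable sets; see [3, 5]. For $h=(2+o(1))\log_2N$, put
$$
\mu(N,h)=\binom Nh2^{-\binom h2},\qquad g(i)=\binom hi\binom{N-h}{h-i}\binom Nh^{-1}2^{\binom i2}.
$$
The ratio $g(i+1)/g(i)$ equals $(h-i)^22^i/((i+1)(N-2h+i+1))$. For large $N$, it is below one for $i\le0.4h$, above one for $i\ge0.6h$, and increasing in between. So $g$ first decreases and then increases, and
$$
\sum_{i=2}^{h-1}g(i)\le h\big(g(2)+g(h-1)\big)\le N^{-2+o(1)}+\frac{N^{-1+o(1)}}{\mu(N,h)}. \tag{8}
$$

For each large $k$, let $n$ be the least integer with $\mu(n,k+1)\ge1/k$. Then $k=(2+o(1))\log_2n$ and $\mu(n,k+1)=(1+o(1))/k$. By Markov's inequality, w.h.p. $\alpha(G)\le k$.

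Let $Z$ count the $(k+1)$-sets that span exactly one edge. Then $\mathbb EZ=\binom{k+1}2\mu(n,k+1)\to\infty$. If two sets share $i$ vertices, conditioning on the event for one raises the probability of the event for the other by a factor of at most $2^{\binom i2}$. By (8), $\operatorname{Var}Z=o((\mathbb EZ)^2)$. So w.h.p. there are adjacent vertices $u,v$ and a set $Q$ of $k-1$ further vertices such that both $Q\cup\{u\}$ and $Q\cup\{v\}$ are stable.

Next fix any vertices $u,v$ and any $(k-1)$-set $Q$. Except with probability $e^{-cn}$, at least $N=\lceil0.74n\rceil$ vertices outside $Q\cup\{u,v\}$ are nonadjacent to at least one of $u$ and $v$. The edges among these vertices are independent of their selection. Since $\mu(n,k)=n^{1+o(1)}$, we have
$$
\mu(N,k)=n^{1+2\log_20.74+o(1)},\qquad 0.13<1+2\log_20.74<0.14 .
$$
Janson's inequality [3] bounds the probability that $N$ given vertices contain no stable $k$-set by $\exp(-\mu+\Delta/2)$, where $\mu=\mu(N,k)$ and $\Delta=\mu^2\sum_{i=2}^{k-1}g(i)$. By (8), $\Delta=o(\mu)$, so this probability is at most $\exp(-n^{0.1})$. A union bound over the at most $n^{k+1}$ choices of $(u,v,Q)$ shows that w.h.p. every choice has such a stable $k$-set.

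Take $u,v,Q$ as found above, and let $S$ be the corresponding stable $k$-set. Let $S_u$ consist of the vertices of $S$ that are nonadjacent to $u$. The remaining vertices form a set $S_v$ and are nonadjacent to $v$. For small $\theta>0$, put $b=\sqrt{\cos2\theta}$ and assign unit vectors in $\mathbb R^3$ as follows:
$$
Q:\ (0,0,1),\qquad S_u:\ (\cos\theta,\sin\theta,0),\qquad S_v:\ (\cos\theta,-\sin\theta,0),
$$
$$
u:\ \frac{(\sin\theta,\cos\theta,b)}{\sqrt{1+b^2}},\qquad v:\ \frac{(\sin\theta,-\cos\theta,b)}{\sqrt{1+b^2}} .
$$
All other vertices receive the zero vector. Arrange the five groups in the cyclic order $S_u,u,Q,v,S_v$. No edge lies within a group or between consecutive groups, and the vectors of nonconsecutive groups are orthogonal. So the vectors are orthogonal on every edge of $G$.

By Observation 1(a), $\alpha_3(G)$ is at least the sum of their squared inner products with $(1,0,1)/\sqrt2$. This sum is
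$$
\frac{k-1}2+\frac k2\cos^2\theta+\frac{(\sin\theta+b)^2}{1+b^2}=k+\theta+O(k\theta^2).
$$
For small enough $\theta$, we conclude that $\alpha_3(G)>k\ge\alpha(G)$. □

## References

1. Alon, N., Balla, I., Gishboliner, L., Mond, A., Mousset, F.: The minrank of random graphs over arbitrary fields. Israel J. Math. **235**, 63–77 (2020)
2. Alon, N., Klartag, B.: Optimal compression of approximate inner products and dimension reduction. In: *Proc. 58th IEEE Symposium on Foundations of Computer Science*, 2017
3. Alon, N., Spencer, J.H.: *The Probabilistic Method*, 4th edn. Wiley, 2016
4. Augeri, F.: A transportation approach to the mean-field approximation. arXiv:1903.08021
5. Bollobás, B., Erdős, P.: Cliques in random graphs. Math. Proc. Cambridge Philos. Soc. **80**, 419–427 (1976)
6. Bruns, W., Vetter, U.: *Determinantal Rings*. Lecture Notes in Mathematics 1327. Springer, 1988
7. Burer, S., Monteiro, R.D.C., Zhang, Y.: Maximum stable set formulations and heuristics based on continuous optimization. Math. Program. **94**, 137–166 (2002)
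8. Coja-Oghlan, A.: The Lovász number of random graphs. Combin. Probab. Comput. **14**, 439–465 (2005)
9. Deshpande, Y., Montanari, A.: Sparse PCA via covariance thresholding. J. Mach. Learn. Res. **17** (2016)
10. Edmonds, J.: Lehman's switching game and a theorem of Tutte and Nash-Williams. J. Res. Nat. Bur. Standards **69B**, 73–77 (1965)
11. Feige, U., Grinberg, V.: Upper bounds on the theta function of random graphs. arXiv:2506.02952
12. Golovnev, A., Regev, O., Weinstein, O.: The minrank of random graphs. arXiv:1607.04842
13. Juhász, F.: The asymptotic behaviour of Lovász' $\vartheta$ function for random graphs. Combinatorica **2**, 153–155 (1982)
14. Karp, R.M.: The probabilistic analysis of some combinatorial search algorithms. In: J.F. Traub (ed.), *Algorithms and Complexity*, pp. 1–19. Academic Press, 1976
15. Ledoux, M., Talagrand, M.: *Probability in Banach Spaces*. Springer, 1991
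16. Liu, Z., Ma, B., Zhang, J.: The Grothendieck landscape for a class of SDPs. arXiv:2612.40367
17. Lovász, L.: On the Shannon capacity of a graph. IEEE Trans. Inf. Theory **25**, 1–7 (1979)
18. Pisier, G.: Probabilistic methods in the geometry of Banach spaces. In: *Probability and Analysis*, Lecture Notes in Mathematics 1206, pp. 167–241. Springer, 1986
19. Potechin, A., Xu, J.: Sharp Lovász-theta bounds on random graphs. arXiv:2609.30064
20. Ray, M., Boddu, N.G., Bharti, K., Kwek, L.-C., Cabello, A.: Graph-theoretic approach to dimension witnessing. arXiv:2007.10746
21. Rónyai, L., Babai, L., Ganapathy, M.K.: On the number of zero-patterns of a sequence of polynomials. J. Amer. Math. Soc. **14**, 717–735 (2001)
22. Vershynin, R.: *High-Dimensional Probability*. Cambridge University Press, 2018
23. Vitale, R.A.: The Wills functional and Gaussian processes. Ann. Probab. **24**, 2172–2178 (1996)
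24. Yu, X.-D., Veeren, I., Gühne, O.: Characterizing high-dimensional quantum contextuality. arXiv:2212.11559
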